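\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=2pt,topsep=3pt}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\Sol}{\mathcal S}
\newcommand{\epl}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Hel}{d_{\mathrm H}}
\newcommand{\norm}[1]{\|#1\|}

\title{Statistical Equivalence of Multiscale and Effective Diffusions\\ through Moving Averages}
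\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that moving averages make multiscale data statistically indistinguishable from data of the homogenized equation. For locally periodic diffusions in any dimension, we bound the total variation distance between the sequences of window averages of the two models. When the bound vanishes, every estimator, test or confidence set built for averages of the effective model is valid for multiscale data. For Langevin dynamics with any non-constant fast potential of period $\epl$, observed on a fixed time interval, equivalence holds if and only if the window width satisfies $\delta\gg\epl^{4/3}$. Subsampled data are not equivalent at any sampling rate. For a fixed window, equivalence holds in every uniformly elliptic medium which homogenizes, periodic or not.
\end{abstract}

\section{Introduction}

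Effective stochastic differential equations (SDEs) are often fitted to data which come from a system with several scales. Such data contradict the effective model at short times, and are therefore subsampled or filtered first. The available theory justifies this step one estimator at a time. In practice one would like to do more: to treat the preprocessed data as a sample of the effective model, and then to maximize a likelihood, compute a posterior, or test the fit. This is legitimate for all procedures at once exactly when the laws of the preprocessed data under the two models are close in total variation.

In this paper we determine when this happens for the moving average filter of Garegnani and Zanoni \cite{GaZ}. They introduced the filter to remove fast oscillations from the trajectory. We show that it also removes them from the \emph{law} of the data, which subsampling does not.

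\subsection{Setup: Locally Periodic Diffusions}

Let $\T=\R^d/(L_1\mathbb Z\times\dots\times L_d\mathbb Z)$. Changing $\epl$ by a constant factor, we assume $L_i\le1$. Given a weight $m$, a matrix field $a$ and a vector field $b$ on $\R^d\times\T$, let $X^\epl$ be the diffusion with generator
\begin{equation}\label{eq:gen}
\mathcal L^\epl f=\frac1{m(x,x/\epl)}\nabla\cdot\big(a(x,x/\epl)\nabla f\big)+b(x,x/\epl)\cdot\nabla f .
\end{equation}
The choice $m=e^{-p(y)/\sigma}$, $a=\sigma m\,\mathrm{Id}$, $b=-\nabla V(x)$ gives the Langevin equation of \cite{PaS07,GaZ},
\begin{equation}\label{eq:Lang}
\mathrm dX^\epl(t)=-\nabla V(X^\epl(t))\dd t-\frac1\epl\nabla p\Big(\frac{X^\epl(t)}\epl\Big)\dd t+\sqrt{2\sigma}\dd W(t).
\end{equation}
The class \eqref{eq:gen} also contains non-separable potentials $p(x,y)$ and multiplicative noise. Since $a$ need not be symmetric, it contains mean-zero incompressible fast flows as well.

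On functions of $(x,y)\in\R^d\times\T$ define
\begin{gather*}
\G_0=m^{-1}\nabla_y\cdot a\nabla_y,\qquad \G_2=m^{-1}\nabla_x\cdot a\nabla_x+b\cdot\nabla_x,\\
\G_1=m^{-1}(\nabla_y\cdot a\nabla_x+\nabla_x\cdot a\nabla_y)+b\cdot\nabla_y .
\end{gather*}
Let $\Pi\psi=\int_\T\psi m\dd y/\int_\T m\dd y$, and let $\Sol\psi$ solve $-\G_0\Sol\psi=\psi-\Pi\psi$ with $\Pi\Sol\psi=0$. For $f=f(x)$ we have $\Pi\G_1f=0$ and $\Sol\G_1f=\Phi\cdot\nabla f$, where $\Phi(x,y)$ is the solution of the cell problem. By the theory of homogenization \cite[Chapter 3]{BLP}, $X^\epl$ converges in law to the diffusion $X^0$ with uniformly elliptic generator
\[
\mathcal L^0=\Pi(\G_1\Sol\G_1+\G_2)=\Sigma(x):\nabla^2+b^0(x)\cdot\nabla .
\]

\subsection{Failure of Subsampling}

The full trajectories of \eqref{eq:Lang} and of its limit have different quadratic variations, so their laws are singular. Keeping only the values $X^\epl(k\delta)$ repairs the standard estimators for suitable $\delta$ \cite{PaS07}. It does not repair the law. However large $\delta/\epl^2$ is, the density of $X^\epl(k\delta)$ contains the factor $e^{-p(x/\epl)/\sigma}$, and every observation is biased towards the microscopic wells. Hence subsampled data can always be told apart from homogenized data (Proposition~\ref{prop:sub}).

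\subsection{Literature Review}

Subsampling is analysed in \cite{PaS07,PPS09}, and a data-driven choice of its rate is proposed in \cite{LSTW}. Exponential filters are introduced in \cite{AGP} and combined with eigenfunction estimators in \cite{APZ}. The paper \cite{GaZ} proves that certain moving average estimators for \eqref{eq:Lang} are asymptotically unbiased when $\delta=\epl^\zeta$, $0<\zeta<2$, letting first $T\to\infty$ and then $\epl\to0$. It leaves open the treatment of non-constant diffusions, of nonlinear parameters and of non-parametric models. Stability of estimators under weak perturbations of the data is studied in \cite{Kru}, and joint limits in $\epl$ and $T$ in \cite{BoK}. All these results concern particular statistics.

The closest results on the whole law of the data are those of Konakov, Mammen and Woerner \cite{KMW}; see also \cite{KKM}. They use Edgeworth expansions of transition densities to show that a thinned Markov chain is close in $L^1$ to its sampled diffusion limit. This approach does not apply here, because the transition densities of $X^\epl$ do not converge in $L^1$ and the averages are not Markov. Duval and Hoffmann \cite{DuH} prove a related equivalence for a compound Poisson process, after adding noise to erase its lattice structure.

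Inference from window averages of a single-scale diffusion is well developed \cite{Glo00,Glo06,DiS,GoG,CGR}. Our results make this literature available for multiscale data.

Our proofs borrow several ideas. Augmenting the averages with endpoint values is used in \cite{GoG}, and band-limited smoothing goes back to Esseen. Two-scale expansions with initial layers are classical \cite{KhY}, and we represent their terms by Malliavin weights as in \cite{BaT}. The exponent $2/3$ in Lemma~\ref{lem:airy} is familiar from the Bloch--Torrey operator \cite{GrH}. The sign of the Burnett coefficient for $m=1$ is due to \cite{COV}.

\subsection{Our Contributions}

\begin{enumerate}
\item We bound the total variation distance between the window averages of $X^\epl$ and of $X^0$, explicitly in $\epl$, the width $\delta$ and the horizon $T$. The data contain no observation noise, and the filter does not use $\epl$.
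\item We prove that the resulting threshold $\delta\gg\epl^{4/3}T^{1/3}$ is exact for every non-constant potential $p$ and in every dimension, as long as $T\ll1/\epl$. For non-reversible fast dynamics and fixed $T$ the condition becomes $\delta\gg\epl$, and this cannot be improved in general.
\item For fixed $\delta$ and $T$ we remove periodicity and all bounds on derivatives. Convergence in law of the paths then implies convergence in total variation of the averages.
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:results} states the results and Section~\ref{sec:app} gives applications. The proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:concl} lists what remains open.

\section{The Averaged Data Approach}\label{sec:results}

Let $\epl,\delta\in(0,1]$ and $T=N\delta$. We record the moving average once per window,
\[
Z^\epl_k=\frac1\delta\int_{(k-1)\delta}^{k\delta}X^\epl(t)\dd t,\qquad Z^\epl=(Z^\epl_1,\dots,Z^\epl_N),
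\]
and define $Z^0$ from $X^0$ in the same way. We write $\TV(Z,Z')=\sup_A|\mathbb P(Z\in A)-\mathbb P(Z'\in A)|$.

\subsection{Statement of Equivalence Results}

\begin{assumption}\label{as}
The coefficients are smooth, and the following hold with constants independent of $\epl$, $\delta$ and $T$.
\begin{enumerate}
\item $m$, $a$ and all their derivatives are bounded, $m\ge c_0>0$, and $\xi\cdot a\xi\ge c_0|\xi|^2$.
\item All derivatives of order at least one of $b$ and $b^0$ are bounded.
\item $X^\epl(0)$ and $X^0(0)$ have the same law, and $\sup_{t\le T}\E[|X^\epl(t)|^n+|X^0(t)|^n]\le C_n$ for every $n$.
\end{enumerate}
\end{assumption}

\begin{remark}
The condition on $b^0$ follows from the one on $b$ if $b$ is bounded, or if $m$ and $a$ do not depend on $x$. The moment bounds hold for bounded $T$ whenever the initial law has all moments, by \eqref{eq:mom} below. For \eqref{eq:Lang} with dissipative $V$ they hold for all $T$ if the initial density is proportional to $e^{-V/\sigma}$, since this density is comparable to the invariant density of both processes.
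\end{remark}

The bound depends on the symmetries of the cell. Set
\[
\gamma=\begin{cases}0&\text{if $m$, $a$, $b$ are even in $y$ about a common point},\\
\sqrt\delta&\text{otherwise, if $a$ is symmetric},\\ 1&\text{in all other cases}.\end{cases}
\]
In particular $\gamma\le\sqrt\delta$ for \eqref{eq:Lang}, and $\gamma=0$ for the potential $p=\sin$ used in \cite{GaZ}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as} there is a constant $C$, depending only on $\T$ and on the constants in the assumption, such that
\begin{equation}\label{eq:main}
\TV(Z^\epl,Z^0)^2\le C\Big(\frac{\epl^2}\delta+\frac{T\epl^4}{\delta^3}+\gamma^2\,\frac{T\epl^2}{\delta^2}\Big).
\end{equation}
\end{theorem}

Since $C$ is uniform, the definition of $\TV$ gives the following consequence.

\begin{corollary}\label{cor}
Consider any family of models satisfying Assumption~\ref{as} with common constants, and suppose that the right-hand side of \eqref{eq:main} tends to zero. Then the risks of a procedure applied to $Z^\epl$ and to $Z^0$ differ by $o(1)$, uniformly over the family, over all procedures and over all losses with values in $[0,1]$. In particular, the two experiments are asymptotically equivalent in the sense of Le Cam.
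\end{corollary}

\subsection{Statement of Sharpness Results}

In the next three statements Assumption~\ref{as} holds, $\epl\to0$, and $\delta\le1\le T$ may depend on $\epl$.

\begin{theorem}\label{thm:sharp}
Let $X^\epl$ solve \eqref{eq:Lang} with $p$ non-constant, and let $T\epl\to0$. Then
\[
\TV(Z^\epl,Z^0)\to0\quad\text{if and only if}\quad T\epl^4/\delta^3\to0 .
\]
If $T\epl^4/\delta^3\to\infty$, then $\TV(Z^\epl,Z^0)\to1$.
\end{theorem}

\begin{proposition}\label{prop:shear}
There is a two-dimensional model \eqref{eq:gen} with non-symmetric $a$ such that, for fixed $T$, $\TV(Z^\epl,Z^0)\to0$ if and only if $\delta/\epl\to\infty$.
\end{proposition}

\begin{proposition}\label{prop:sub}
Let $X^\epl$ solve \eqref{eq:Lang} with $p$ non-constant. For every choice of $\delta$ and $T$, the total variation distance between $(X^\epl(k\delta))_{k\le N}$ and $(X^0(k\delta))_{k\le N}$ has a positive lower limit. It tends to one if $N\to\infty$.
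\end{proposition}

\begin{remark}
Theorem~\ref{thm:sharp} concerns all procedures at once. Individual estimators can remain consistent below the threshold, as those of \cite{GaZ} do for $\zeta\in(4/3,2)$. In that range, however, a simple goodness-of-fit test based on consecutive averages rejects the effective model.
\end{remark}

\subsection{The Non-Periodic Case}

For a fixed window no structure is needed. We call smooth functions $m,a$ on $\R^d$ \emph{$c_0$-elliptic} if $c_0\le m\le c_0^{-1}$, $|a|\le c_0^{-1}$ and $\xi\cdot a\xi\ge c_0|\xi|^2$.

\begin{theorem}\label{thm:univ}
Let $X^\epl$ have generator $m_\epl^{-1}\nabla\cdot a_\epl\nabla+b_\epl\cdot\nabla$, where $m_\epl,a_\epl$ are $c_0$-elliptic and $b_\epl$ is bounded on compact sets, uniformly in $\epl$. Fix $\delta$ and $N$. If $X^\epl\to X^0$ in law in $C([0,T];\R^d)$, then $\TV(Z^\epl,Z^0)\to0$.
\end{theorem}

This applies, for instance, to almost every realization of a random medium for which a quenched invariance principle holds.

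\section{Statistical Applications}\label{sec:app}

We illustrate Corollary~\ref{cor} on the questions left open in \cite{GaZ}. Throughout this section $d=1$, so that $a$ is symmetric, and Assumption~\ref{as} holds.

\paragraph{The diffusion coefficient without the drift.} For \eqref{eq:Lang} with $T$ fixed, let
$\widehat\Sigma=\frac3{4T}\sum_{k<N}(Z_{k+1}-Z_k)^2$.
For homogenized data, $\sqrt N(\widehat\Sigma-\Sigma)$ converges in law to $\mathcal N(0,9\Sigma^2/4)$ as $\delta\to0$ \cite{Glo00}. Hence the same limit, and the same confidence intervals, hold for multiscale data whenever $\epl^{4/3}\ll\delta\ll1$.

\paragraph{Non-constant diffusions and nonlinear parameters.} Suppose that the effective equation has diffusion coefficient $\Sigma(x,\vartheta)$ and belongs to the class of \cite{GoG}, with $T=1$. It is proved there that $Z^0$ is locally asymptotically mixed normal, with rate $\sqrt N$ and information $\frac12\int_0^1(\partial_\vartheta\log\Sigma)^2(X^0(t),\vartheta)\dd t$. For $\epl^{4/3}\ll\delta\ll1$, the data $Z^\epl$ therefore have the same limit experiment and the same efficiency bound.

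\paragraph{Long horizons and non-parametric models.} The parametric estimators of \cite{Glo06,DiS} and the adaptive non-parametric estimators of drift and diffusion of \cite{CGR} are functions of the averages. Whenever $X^0$, $\delta$ and $T$ satisfy the hypotheses of those papers, their limit laws and their rates in probability carry over to $Z^\epl$, provided that $T\epl^4/\delta^3+T\epl^2/\delta\to0$. For fixed $\delta$ this only requires $T\ll\epl^{-2}$. For an even cell, $T\ll\epl^{-4}$ is enough.

\section{Asymptotic Equivalence of the Averages}\label{sec:proof}

The proof of Theorem~\ref{thm:main} has two parts. We first expand, in total variation, the joint law of one average and of the endpoint of its window, the latter blurred at scale $\epl$. We then compare the whole sequence of such pairs with the Markov chain $(X^0(k\delta),Z^0_k)$. The blurred endpoints are only a device of the proof, and are discarded at the end.

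\subsection{Rescaling and Notation}

Let $h=\epl/\sqrt\delta$. We may assume $h\le1$, since otherwise \eqref{eq:main} is trivial. Given a \emph{base point} $x_*\in\R^d$, set $R=1+|x_*|$ and
\[
X(t)=\frac{X^\epl(\delta t)-x_*}{\sqrt\delta},\qquad Y(t)=\frac{X^\epl(\delta t)}\epl\in\T,\qquad I(t)=\int_0^tX(s)\dd s .
\]
We keep the names $m,a,b$ for the rescaled coefficients $m(x_*+\sqrt\delta x,y)$, $a(x_*+\sqrt\delta x,y)$ and $\sqrt\delta\,b(x_*+\sqrt\delta x,y)$, and from now on we add the term $x\cdot\nabla_z$ to $\G_2$. Then $(X,Y,I)$ has generator
\[
\G=h^{-2}\G_0+h^{-1}\G_1+\G_2
\]
in the variables $(x,y,z)$. We write $\E_{x,y}$ for this Markov process started at $(x,y,0)$. Here $y\in\T$ is arbitrary, and $|x|\le1$ unless stated otherwise. The rescaled homogenized pair $(X^0,I^0)$ has generator $\bar\G=\Pi(\G_1\Sol\G_1+\G_2)$ and semigroup $P_t$. Its law at time one, when started at $(x,0)$, is denoted by $Q_x$, and $Q=Q_0$.

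We write $r\lesssim s$ if $r\le CR^ns$, with $C$ and $n$ independent of $x_*$, $\epl$, $\delta$ and the starting point. A family of functions of $(x,y)$ is \emph{tempered} if each derivative is bounded by $C(R+|x|)^n$, where $C$ and $n$ may depend on its order but are uniform over the family. For functions, $O(s)$ means $s$ times a tempered function. For numbers, it means a quantity of modulus $\lesssim s$. The total variation norm of a signed measure is $\norm\cdot$.

The corrector $\Phi$ is bounded together with its derivatives. Since $\G_0\Phi=-\G_1x$, the process $X+h\Phi(X,Y)$ has a bounded diffusion coefficient and a drift bounded by $C(R+|X|)$. The Burkholder and Gr\"onwall inequalities give
\begin{equation}\label{eq:mom}
\E_{x,y}\sup_{t\le2}|X(t)|^n\lesssim1\qquad\text{for every }n .
\end{equation}
The same bound holds for $X^0$.

\subsection{Smoothing Properties}

The first lemma is the reason why averaging regularizes the law. It uses no bound on derivatives of the coefficients, and so it is uniform in the microscale.

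\begin{lemma}\label{lem:airy}
Let $X$ have generator $m^{-1}\nabla\cdot a\nabla+b\cdot\nabla$ on $\R^d$, with $c_0$-elliptic $m,a$. There are $c,C>0$, depending only on $d$ and $c_0$, such that if $\norm b_\infty\le c|\eta|^{1/3}$, then for all $x$, all $t$ and all bounded measurable complex $\psi$
\[
\Big|\E_x\Big[\psi(X(t))\exp\Big(i\eta\cdot\int_0^tX(s)\dd s\Big)\Big]\Big|\le Ce^{-ct|\eta|^{2/3}}\norm\psi_\infty .
\]
\end{lemma}

\begin{proof}
Passing to $|\eta|^{1/3}X(|\eta|^{-2/3}t)$ preserves $c_0$-ellipticity, so we may assume $|\eta|=1$ and $\norm b_\infty\le c$. By the Markov property, it suffices to bound the left-hand side by a constant smaller than one when $t=1$ and $\norm\psi_\infty=1$. By the Girsanov and Pinsker bounds, removing $b$ changes the expectation by at most $C\norm b_\infty$. Thus we may take $b=0$.

The transition density then satisfies Aronson's bounds
\[
C^{-1}t^{-d/2}e^{-C|x-x'|^2/t}\le k_t(x,x')\le Ct^{-d/2}e^{-|x-x'|^2/(Ct)},\qquad t\le1,
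\]
with $C=C(d,c_0)$; see \cite{Aro}, and \cite{LiS} for non-symmetric forms with reference measure $m\dd x$. For small $t$ and $|x-x'|\le3\sqrt t$, the strong Markov property shows that the process killed on leaving $B(x,1/4)$ has density at least
\[
k_t(x,x')-\sup_{s\le t}Cs^{-d/2}e^{-1/(64Cs)}\ge ct^{-d/2}.
\]
Consider the curves $\phi_0(t)=x$ and $\phi_1(t)=x+6\pi t(1-t)\eta$, and the disjoint events $A_j=\{\sup_{t\le1}|X(t)-\phi_j(t)|\le1/2\}$. Fix a large integer $n$ and chain the last bound through the balls $B(\phi_j(l/n),n^{-1/2})$, $l=1,\dots,n$. This gives
\[
\mathbb P_x(A_j,\ X(1)\in\mathrm dx')\ge c\dd x'\quad\text{on }B(x,n^{-1/2}),\qquad j=0,1 .
\]
Hence there are measures $\pi_j\le\mathbb P_x$, carried by $A_j$, which have the same mass $c_1=c_1(d,c_0)>0$ and the same endpoint distribution. On $A_j$, the exponential is within $1/2$ of $(-1)^je^{i\eta\cdot x}$. The leading contributions of $\pi_0$ and $\pi_1$ therefore cancel, and $\pi_0+\pi_1$ contributes at most $c_1$ in modulus. The rest of $\mathbb P_x$ has mass $1-2c_1$, so the expectation is at most $1-c_1$ in modulus.
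\end{proof}

The endpoint is not smoothed in this way, but its law is smooth on scales larger than the period. To prove this, let $\G_j^\kappa$ denote $\G_j$ with $\nabla_y$ replaced by $\nabla_y+i\kappa$.

\begin{lemma}\label{lem:cell}
Let $\psi$ be tempered, $|\kappa|\le1$ and $\tau\ge0$. Then $e^{\tau\G_0^\kappa}\psi=u(\tau,x)+v(\tau,x,y)$, where
\[
u=O(e^{-c|\kappa|^2\tau}),\qquad\partial_\tau u=O(|\kappa|^2e^{-c|\kappa|^2\tau}),\qquad v=O(|\kappa|e^{-c|\kappa|^2\tau}+e^{-c\tau}).
\]
For $\kappa=0$ one has $u=\Pi\psi$. In particular, $\Sol=\int_0^\infty e^{\tau\G_0}(1-\Pi)\dd\tau$ preserves tempered functions.
\end{lemma}

\begin{proof}
For fixed $x$, $\G_0^\kappa$ is an elliptic operator on $\T$. Its coefficients depend smoothly on $(x,\kappa)$ and range in a precompact subset of every $C^n(\T)$, so the bounds below are uniform. Since $L_i\le1$, we have $\norm{(\nabla_y+i\kappa)\phi}_{L^2}\ge|\kappa|\norm\phi_{L^2}$. Thus the spectrum lies in $\{\operatorname{Re}\le-c|\kappa|^2\}$.

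At $\kappa=0$, zero is a simple eigenvalue with projection $\Pi$, and the rest of the spectrum lies in $\{\operatorname{Re}\le-c\}$. By perturbation theory \cite[Chapter VII]{Kat}, this splitting persists for $|\kappa|\le\kappa_0$, with an eigenvalue $\lambda(x,\kappa)$ and a projection $\Pi^\kappa$ which are smooth in $(x,\kappa)$. Moreover $\nabla_\kappa\lambda(x,0)=i\Pi(m^{-1}\nabla_y\cdot a)=0$, so that $\lambda$ and its $x$-derivatives are bounded by $C|\kappa|^2$. Take
\[
u=e^{\tau\lambda}\Pi\psi,\qquad v=e^{\tau\lambda}(\Pi^\kappa-\Pi)\psi+e^{\tau\G_0^\kappa}(1-\Pi^\kappa)\psi .
\]
Derivatives of $e^{\tau\lambda}$ in $x$ produce powers of $|\kappa|^2\tau$, which the exponential absorbs. The last term is $O(e^{-c\tau})$, by parabolic regularity for $\tau\le1$ and by the resolvent integral for $\tau\ge1$. For $|\kappa|>\kappa_0$ this last argument applies to the whole semigroup, and we take $u=0$.
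\end{proof}

\begin{lemma}\label{lem:fourier}
For tempered $\psi$, let $\chi_\psi(t)=\E_{x,y}[\psi(X(t),Y(t))e^{i\xi\cdot X(t)+i\eta\cdot I(t)}]$. For every $J$,
\[
|\chi_\psi(1)|\lesssim(1+|\xi|+|\eta|)^{-J},\qquad|\xi|\le1/h,\quad\eta\in\R^d .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mom} we have $|\chi_\psi|\lesssim1$, so we may assume $|\xi|+|\eta|\ge CR^3$ with $C$ large.

\emph{Case 1: $|\eta|\ge|\xi|$.} Set $b$ and $\psi$ to zero outside the ball of radius $|\eta|^{1/4}$. By \eqref{eq:mom}, this changes $\chi_\psi(1)$ by $O(|\eta|^{-J})$. As $Y=y+(X-x)/h$, Lemma~\ref{lem:airy} applies to the truncated process and gives the claim.

\emph{Case 2: $|\eta|\le|\xi|$.} Let $\kappa=h\xi$. On functions of $(x,y)$, conjugation of $\G$ by $e^{i\xi\cdot x+i\eta\cdot z}$ gives
\[
\widetilde\G=h^{-2}\G_0^\kappa+h^{-1}\G_1^\kappa+\G_2+i\eta\cdot x .
\]
With $u,v$ from Lemma~\ref{lem:cell}, evaluated at $\tau=s/h^2$, put $\Psi(s)=u+v+h\Phi\cdot\nabla_xu$. Then $r(s)=(\widetilde\G-\partial_s)\Psi(s)$ equals
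\[
(h^{-1}\G_1^\kappa+\G_2+i\eta\cdot x)\Psi+h^{-1}\G_0^\kappa(\Phi\cdot\nabla_xu)-h^{-1}\Phi\cdot\nabla_x\partial_\tau u .
\]
We have $\G_1u+\G_0(\Phi\cdot\nabla_xu)=0$, and the coefficients of $\G_j^\kappa-\G_j$ are $O(|\kappa|)$. Hence
\[
r(s)=O\big(|\xi|e^{-c|\xi|^2s}+h^{-1}e^{-cs/h^2}\big).
\]
The expression in parentheses has integral at most $C/|\xi|$, because $h\le1/|\xi|$. By It\^o's formula,
\[
\chi_\psi(t)=-h\chi_{\Phi\cdot\nabla_xu(0)}(t)+\chi_{\Psi(t/2)}(t/2)+\int_0^{t/2}\chi_{r(s)}(t-s)\dd s,
\]
where $\Psi(t/2)=O(e^{-c|\xi|^2t})$. Suppose that $|\chi_\psi(t)|\lesssim|\xi|^{-J}$ for $t\in[t_0,1]$, for every $t_0>0$ and every tempered family. Using this with $t_0/2$ in the last identity gives the same statement for $J+1$. It holds for $J=0$, and therefore for all $J$.
\end{proof}

We turn to the homogenized process. A family $(\ell_x)_{|x|\le1}$ of linear functionals on $C_b^\infty(\R^{2d})$ is called \emph{regular} if, for all multi-indices $\alpha,\beta$, there is a function $w=w_{x,\alpha,\beta}$ such that
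\[
\partial_x^\alpha\ell_x(\partial^\beta f)=Q_x(fw)\quad\text{for all }f,\qquad\norm w_{L^4(Q_x)}\lesssim1 .
\]
A regular functional is a signed measure with all moments $\lesssim1$, and its Fourier transform decays faster than any power.

\begin{lemma}\label{lem:regular}
Let $D_0,\dots,D_l$ be differential operators in $(x,z)$ whose coefficients are tempered functions of $x$, and let $t_1+\dots+t_l=1$. Then $\ell_x(f)=(D_0P_{t_1}D_1\cdots P_{t_l}D_lf)(x,0)$ is regular, uniformly in $t_1,\dots,t_l\ge0$.
\end{lemma}

\begin{proof}
The coefficients $b^0$ and $\sqrt{2\Sigma}$ have bounded derivatives, so they generate a smooth stochastic flow. Let $F=(X^0(1),I^0(1))$. By the chain rule, $\partial_x^\alpha\ell_x(\partial^\beta f)$ is a finite sum of terms $\E[\partial^{\beta'}f(F)K]$. Here $K$ is a polynomial in derivatives of the flow and in tempered functions evaluated along the path, so all its Malliavin--Sobolev norms are $\lesssim1$. If the inverse Malliavin matrix of $F$ has bounded moments of all orders, integration by parts \cite[Proposition 2.1.4]{Nua} turns each term into $\E[f(F)K']$ with $\norm{K'}_{L^4}\lesssim1$. Conditioning on $F$ then proves the lemma.

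To bound the Malliavin matrix, let $J_t$ be the Jacobian of the flow of $X^0$, and let $(\xi,\eta)$ be a unit vector. The Malliavin derivative of $(\xi,\eta)\cdot F$ at time $t$ is
\[
\sqrt{2\Sigma(X^0(t))}\,J_t^{-\top}\phi(t),\qquad\phi(t)=J_1^\top\xi+\int_t^1J_s^\top\eta\dd s .
\]
The variable $M=\norm J_{C^{1/3}[0,1]}+\sup_t|J_t^{-1}|$ has bounded moments of all orders. We have $\norm\phi_{C^{4/3}}\le CM$, and looking at $\phi(1)$ and $\phi'(1)$ gives $\norm\phi_{C^1}\ge c/M$. The interpolation inequality $\norm\phi_{C^1}\le C\norm\phi_{L^2}^{2/11}\norm\phi_{C^{4/3}}^{9/11}$ yields $\norm\phi_{L^2}\ge cM^{-10}$. Thus the smallest eigenvalue of the Malliavin matrix is at least $cM^{-22}$.
\end{proof}

\subsection{Preliminary Results}

We first expand the law of one window against smooth test functions.

\begin{lemma}\label{lem:weak}
For tempered $\psi$ there are an integer $n$ and families $\ell^j_{x,y}$, regular in $x$ uniformly in $y$, such that
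\[
\Big|\E_{x,y}[\psi(X(1),Y(1))f(X(1),I(1))]-\sum_{j=0}^4h^j\ell^j_{x,y}(f)\Big|\lesssim h^5\norm f_{C^n}.
\]
One has $\ell^0_{x,y}(f)=Q_x(f\Pi\psi)$. If $\psi=1$, then $\ell^1_{x,y}=\Phi(x,y)\cdot\nabla_xQ_x+\gamma\tilde\ell_x$ with $\tilde\ell$ regular.
\end{lemma}

\begin{proof}
\emph{Step 1: the expansion.} We construct functions $u_j(t)$ and $v_j(\tau)$ of $(x,y,z)$, equal to zero for $j<0$, such that
\begin{gather}
\G_0u_j+\G_1u_{j-1}+(\G_2-\partial_t)u_{j-2}=0,\label{eq:outer}\\
\partial_\tau v_j=\G_0v_j+\G_1v_{j-1}+\G_2v_{j-2},\qquad u_j(0)+v_j(0)=\mathbf 1_{j=0}\,\psi f.\label{eq:layer}
\end{gather}
Write $u_j=\bar u_j+\tilde u_j$, where $\bar u_j$ does not depend on $y$ and $\tilde u_j=\Sol[\G_1u_{j-1}+(\G_2-\partial_t)u_{j-2}]$. The solvability condition of \eqref{eq:outer} is automatic at orders zero and one. At order $j+2$ it reads
\begin{equation}\label{eq:solv}
\partial_t\bar u_j=\bar\G\bar u_j+\Pi(\G_1\Sol\G_1+\G_2)\tilde u_j+\Pi\G_1\Sol(\G_2-\partial_t)u_{j-1}.
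\end{equation}
We solve \eqref{eq:solv} by Duhamel's formula, with the initial value
\[
\bar u_j(0)=\mathbf 1_{j=0}\,f\Pi\psi+\int_0^\infty\Pi(\G_1v_{j-1}+\G_2v_{j-2})\dd\tau ,
\]
and then define $v_j$ by \eqref{eq:layer}. This initial value makes $\Pi v_j(\tau)$ vanish at infinity. By induction and Lemma~\ref{lem:cell} with $\kappa=0$, $v_j(\tau)$ is a differential operator with coefficients $O(e^{-c\tau})$ applied to $f$. Eliminating time derivatives with \eqref{eq:solv}, we also find that $u_j(t)$ is a finite sum of terms $D_0P_{t_1}D_1\cdots P_{t_l}D_lf$, integrated over $t_1+\dots+t_l=t$. Only $D_0$ depends on $y$. Hence $\ell^j_{x,y}(f)=u_j(1,x,y,0)$ is regular by Lemma~\ref{lem:regular}.

The function $\sum_{j\le6}h^j(u_j(t)+v_j(t/h^2))$ equals $\psi f$ at $t=0$. By \eqref{eq:outer} and \eqref{eq:layer}, applying $\partial_t-\G$ to it leaves only terms of order $h^5$ and $h^6$, which are bounded by $Ch^5(R+|x|)^n\norm f_{C^n}$. It\^o's formula and \eqref{eq:mom} give the expansion, since $v_j(1/h^2)$ is exponentially small.

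\emph{Step 2: the first two terms.} We have $u_0=P_t(f\Pi\psi)$. If $\psi=1$, then $v_0=0$, $\bar u_1(0)=0$, and
\[
u_1(1)=\Phi\cdot\nabla_xP_1f+\int_0^1P_{1-t}\mathcal BP_tf\dd t,\qquad
\mathcal B=\Pi(\G_1\Sol\G_1\Sol\G_1+\G_2\Sol\G_1+\G_1\Sol\G_2).
\]
It remains to show that the coefficients of $\mathcal B$ are $O(\gamma)$, which is clear if $\gamma=1$. In the even case, reflection in $y$ anticommutes with $\G_1$ and commutes with $\G_2$, $\Sol$ and $\Pi$. Thus $\mathcal B=0$.

Now let $a$ be symmetric. The term $x\cdot\nabla_z$ does not contribute to $\mathcal B$, since $\Pi\Sol=\Sol\Pi=0$. Every other term contains three operations which are either an $x$-derivative or a multiplication by $b$. A factor $b$, or an $x$-derivative falling on a coefficient, contributes $\sqrt\delta$. So only the third-order part of $\mathcal B$ has to be considered. Its symbol at $\theta\in\R^d$ is
\[
\Pi\big(K_1\Sol K_1\Sol K_1+K_2\Sol K_1+K_1\Sol K_2\big)1,
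\]
where $K_1\phi=m^{-1}(\nabla_y\cdot(a\theta\phi)+\theta\cdot a\nabla_y\phi)$ and $K_2\phi=m^{-1}(\theta\cdot a\theta)\phi$. In $L^2(m\dd y)$, the operator $K_1$ is antisymmetric, while $K_2$ and $\Sol$ are symmetric. The operator in parentheses is therefore antisymmetric, and the symbol vanishes.
\end{proof}

We now pass to total variation. Let $G$ be a real Schwartz function on $\R^d$ whose Fourier transform is supported in the unit ball, and define the signed measure
\[
\mu^{\psi,G}_{x,y}(f)=\E_{x,y}\Big[\psi(X(1),Y(1))\int f(X(1)+hu,I(1))G(u)\dd u\Big].
\]
We fix an even probability density $g$ of this type. It is obtained by squaring and normalizing the Fourier transform of a real, even, smooth function supported in $B(0,1/2)$. We define the score $\Gamma$ by $\nabla_xQ_x(f)|_{x=0}=Q(f\Gamma)$, so that $\norm\Gamma_{L^4(Q)}\lesssim1$.

\begin{proposition}\label{prop:llt}
\begin{enumerate}
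\item For tempered $\psi$,
\[
\mu^{\psi,G}_{0,y}=\Big(\Pi\psi\int G+hw\Big)Q+\nu,\qquad\norm w_{L^4(Q)}\lesssim1,\quad\norm\nu\lesssim h^4 .
\]
\item For every $x\in\R^d$,
\[
\mu^{1,g}_{x,y}=\big(1+(x+h\Phi(x,y))\cdot\Gamma+w\big)Q+\nu,
\]
where $\norm w_{L^2(Q)}\lesssim\gamma h+h^2+|x|^2$ and $\norm\nu\lesssim h^4+|x|^4$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $|x|\le1$, and consider the signed measure
\[
\nu'(f)=\mu^{\psi,G}_{x,y}(f)-\sum_{j\le4}h^j\int\ell^j_{x,y}\big(f(\cdot+hu,\cdot)\big)G(u)\dd u .
\]
Its Fourier transform at $(\xi,\eta)$ vanishes for $|\xi|>1/h$. Elsewhere, with $s=1+|\xi|+|\eta|$ and $J$ large, Lemmas~\ref{lem:fourier} and~\ref{lem:weak} bound it by
\[
|\widehat{\nu'}|\lesssim\min\{h^5s^n,s^{-J}\}\le(h^5s^n)^{9/10}s^{-J/10}\le h^{9/2}s^{-2d-1}.
\]
Hence $\nu'$ has a density of modulus $\lesssim h^{9/2}$. Its variation on the ball of radius $h^{-1/(4d)}$ in $\R^{2d}$ is then $\lesssim h^4$. The same bound holds outside this ball, because all moments of $|\nu'|$ are $\lesssim1$. Thus $\norm{\nu'}\lesssim h^4$.

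Next, expand $\ell^j_{x,y}(f(\cdot+hu,\cdot))$ to third order in $(x,hu)$ around zero, with $y$ fixed. By regularity, each Taylor coefficient has the form $Q(fw)$ with $\norm w_{L^4(Q)}\lesssim1$, and the remainder is $\lesssim(|x|+h|u|)^4\norm f_\infty$. Integrating against $G$ proves (i).

For (ii), the term linear in $u$ integrates to zero. By Lemma~\ref{lem:weak}, the terms of total degree at most one in $(x,h)$ are $(1+(x+h\Phi(0,y))\cdot\Gamma)Q+\gamma h\tilde\ell_0$. Replacing $\Phi(0,y)$ by $\Phi(x,y)$ costs $h|x|\le h^2+|x|^2$, which proves (ii) for $|x|\le1$. For $|x|>1$, take $w=-(x+h\Phi)\cdot\Gamma$ and $\nu=\mu^{1,g}_{x,y}-Q$.
\end{proof}

The first-order term in (ii) has size $h$ in every window. Summing its square would give only the threshold $\delta\gg\epl$. The next lemma shows that this term is almost unpredictable from the blurred observations, so that its effective size is $h^2$.

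\begin{lemma}\label{lem:cond}
Let $X(0)=0$, let $U$ be an independent variable with density $g$, and set
\[
\Omega=(X(1)+hU,I(1)),\qquad D=h\Phi(X(1),Y(1))-hU .
\]
Then $\E\big[(1+|\Omega|)^{2n}\,|\E[D\mid\Omega]|^2\big]\lesssim h^4$ for every $n$.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $\Omega$, and write $\E[D\mid\Omega]=M(\Omega)$. Since $\Pi\Phi=0$ and $\int ug(u)\dd u=0$, Proposition~\ref{prop:llt}(i) gives
\[
\mu=(1+hw_1)Q+\nu_1,\qquad M\mu=h\mu^{\Phi,g}_{0,y}-h\mu^{1,ug}_{0,y}=h^2w_2Q+\nu_2,
\]
with $\norm{w_j}_{L^4(Q)}\lesssim1$ and $\norm{\nu_j}\lesssim h^4$. Let $\rho=(1+|\cdot|)^n$ and $\phi=\rho M\mathbf 1\{\rho^2|M|\le1\}$, so that $|\phi|\le\rho|\phi|\le1$. By H\"older's inequality,
\[
\mu(|\phi|^2)=\int\rho\,\phi\cdot M\dd\mu\lesssim h^2\norm\phi_{L^2(Q)}+h^4 .
\]
On the set $\{h|w_1|\le1/2\}$ we have $Q\le2(\mu-\nu_1)$. Therefore
\[
Q(|\phi|^2)\le2\mu(|\phi|^2)+2\norm{\nu_1}+Q(h|w_1|>1/2)\lesssim\mu(|\phi|^2)+h^4 .
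\]
The two inequalities imply $\mu(|\phi|^2)\lesssim h^4$. Finally, by Jensen's inequality,
\[
\mu\big(\rho^2|M|^2\mathbf 1\{\rho^2|M|>1\}\big)\le\mu(\rho^6|M|^4)\le\E[\rho(\Omega)^6|D|^4]\lesssim h^4 .\qedhere
\]
\end{proof}

We need two facts on the Hellinger distance $\Hel^2(\mu,\mu')=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'})^2$. The second is a version of the Hellinger process bound of \cite[Chapter V]{JaS}.

\begin{lemma}\label{lem:hel}
\begin{enumerate}
\item If $\mu$ is a probability measure and $\mu=(1+w)Q+\nu$, then $\Hel^2(\mu,Q)\le2\norm w_{L^2(Q)}^2+2\norm\nu$.
\item Let $\mu,\mu'$ be two laws of a finite sequence, and let $\mu_k,\mu'_k$ be the conditional laws of its $k$-th term given the previous ones. Then $\TV(\mu,\mu')^2\le8\sum_k\E_\mu\Hel^2(\mu_k,\mu'_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\tilde\mu=(1+w)_+Q$. As $\mu\ge0$, we have $\Hel^2(\mu,\tilde\mu)\le\norm{\mu-\tilde\mu}\le\norm\nu$. Also $\Hel^2(\tilde\mu,Q)\le Q(w^2)$.

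(ii) Let $s$ denote the sum and $n$ the length of the sequence. Let $l_k$ be the density of the absolutely continuous part of $\mu_k'$ with respect to $\mu_k$, evaluated at the $k$-th term, and set $M_k=\prod_{j\le k}\sqrt{l_j}$. Under $\mu$, $M^2$ is a supermartingale, and $\sqrt{l_k}$ has conditional mean $1-\Hel^2(\mu_k,\mu_k')/2$. For $\tau=n\wedge\min\{k:M_k>2\}$ we obtain $1-\E M_\tau\le s$ and $\E M_\tau^2\le1$. Hence $\E(M_\tau-1)^2\le2s$. Since $\mu'\ge M_n^2\mu$,
\[
\TV(\mu,\mu')\le\E(1-M_n^2)_+\le2\E|M_\tau-1|\le2\sqrt{2s}.\qedhere
\]
\end{proof}

The last lemma is used for the lower bounds. Suppose that $m,a$ depend only on $y$ and that $b$ depends only on $x$. For $e\in\R^d$ and small complex $\theta$, write the principal eigenvalue of $m^{-1}(\nabla_y+\theta e)\cdot a(\nabla_y+\theta e)$ on $\T$ as
\[
\Lambda(\theta)=\Sigma_e\theta^2+\Lambda_3\theta^3+\Lambda_4\theta^4+\cdots,\qquad\Sigma_e=e\cdot\Sigma e .
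\]
Up to a sign convention, $\Lambda_4$ is the Burnett coefficient. The normalized difference of two consecutive averages is $\zeta=e\cdot(I(2)-2I(1))$.

\begin{lemma}\label{lem:two}
There is a real $\beta=O(\sqrt\delta)$, equal to zero if $b=0$, such that
\[
\E_{0,y}e^{i\zeta}=\exp\Big(-\frac23\Sigma_e-\frac i2h\Lambda_3+\frac25h^2\Lambda_4+i\beta\Big)+O(h^3+\epl+\delta).
\]
For the homogenized process, a formula of the same form holds with $h=\epl=0$.
\end{lemma}

\begin{proof}
We have $\zeta=\int_0^2\omega(t)\,e\cdot\mathrm dX(t)$ with $\omega(t)=\min\{t,2-t\}$. The rescaled drift has Lipschitz constant at most $C\delta$. By the Girsanov and Pinsker bounds, replacing it with the constant $b_*=b(0)=O(\sqrt\delta)$ costs $O(\delta)$. After the same replacement the homogenized process is Gaussian, and $\int\omega^2=2/3$ gives the second claim. For the first claim we may assume that $h$ is small and $|b_*|\le1$, since otherwise the error term dominates.

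Let $\lambda_\theta$ be the principal eigenvalue of
\[
\mathcal A_\theta=m^{-1}(\nabla_y+\theta e)\cdot a(\nabla_y+\theta e)+hb_*\cdot(\nabla_y+\theta e).
\]
Choose the eigenfunction $\phi_\theta$ analytic in $\theta$, with $\phi_0=1$. Multiplying it by a scalar function of $\theta$, we arrange that the spectral projection of $\partial_\theta\phi_\theta$ vanishes. Then $(\mathcal A_\theta-\lambda_\theta)\tilde\phi_\theta=-\partial_\theta\phi_\theta$ has an analytic solution. Put $\theta(t)=ih\omega(t)$ and $\Psi(t)=\phi_{\theta(t)}+h^2\theta'(t)\tilde\phi_{\theta(t)}$. For $t\ne1$,
\[
\partial_t\Psi+h^{-2}(\mathcal A_\theta-\lambda_\theta)\Psi=h^2(\theta')^2\partial_\theta\tilde\phi_\theta=O(h^4).
\]
Moreover $\Psi$ jumps by $O(h^3)$ at $t=1$, and equals $1+O(h^3)$ at $t=0$ and $t=2$. Since $\lambda_0=0$ for every $b_*$, Taylor's formula gives, for a fixed real vector $q$,
\[
\lambda_\theta=\Lambda(\theta)+h\theta\,q\cdot b_*+O(h^3|b_*|),\qquad|\theta|\le h .
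\]
In particular $h^{-2}\lambda_{\theta(t)}$ is bounded. We apply It\^o's formula to
$\exp(i\int_0^t\omega\,e\cdot\mathrm dX-h^{-2}\int_0^t\lambda_{\theta(s)}\dd s)\,\Psi(t,Y(t))$
and obtain
\[
\E_{0,y}e^{i\zeta}=\exp\Big(h^{-2}\int_0^2\lambda_{\theta(t)}\dd t\Big)+O(h^3).
\]
The claim follows with $\beta=q\cdot b_*$, because $\int\omega^j=2/(j+1)$ and $h|b_*|\lesssim\epl$.
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U_1,\dots,U_N$ be independent with density $g$, independent of $X^\epl$, and let $U_0=0$. Set $\widetilde X_k=X^\epl(k\delta)+\epl U_k$, $\Omega_0=\widetilde X_0$, and $\Omega_k=(\widetilde X_k,Z^\epl_k)$ for $k\ge1$. We compare $(\Omega_k)$ with the sequence made of $X^0(0)$ and of the pairs $(X^0(k\delta),Z^0_k)$. The latter is a Markov chain whose kernel $\mathcal K(x,\cdot)$ depends only on the first component. The two sequences have the same initial law, and they contain $Z^\epl$ and $Z^0$.

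Let $\mathcal F_k$ be generated by the path of $X^\epl$ up to time $k\delta$ and by $U_1,\dots,U_k$. Let $\mathcal H_0=\mathcal F_0$, and let $\mathcal H_k$ be generated by $\mathcal F_{k-1}$ and $\Omega_k$. Then $\sigma(\Omega_0,\dots,\Omega_k)\subset\mathcal H_k\subset\mathcal F_k$. By Lemma~\ref{lem:hel}(ii) and the convexity of $\Hel^2$,
\begin{equation}\label{eq:chain}
\TV(Z^\epl,Z^0)^2\le8\sum_{k=0}^{N-1}\E\Delta_k,\qquad\Delta_k=\Hel^2\big(\mathrm{Law}(\Omega_{k+1}\mid\mathcal H_k),\mathcal K(\widetilde X_k,\cdot)\big).
\end{equation}

Rescale the window $[k\delta,(k+1)\delta]$ with base point $x_*=\widetilde X_k$. Then $\mathcal K(\widetilde X_k,\cdot)$ becomes $Q$, and the law of $\Omega_{k+1}$ given $\mathcal F_k$ becomes $\mu^{1,g}_{x,y}$, with $x=-hU_k$ and $y=X^\epl(k\delta)/\epl$. In the original variables, the coefficient of $\Gamma$ in Proposition~\ref{prop:llt}(ii) is
\[
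D_k=h\Phi\big(X^\epl(k\delta),X^\epl(k\delta)/\epl\big)-hU_k .
\]
Both $Q$ and $\Gamma$ depend only on $x_*$, which is $\mathcal H_k$-measurable. We may therefore take the conditional expectation of the expansion given $\mathcal H_k$. By Lemma~\ref{lem:hel}(i),
\[
\Delta_k\le C(1+|\widetilde X_k|)^n\Big(|\E[D_k\mid\mathcal H_k]|^2+\gamma^2h^2+h^4\,\E[1+|U_k|^4\mid\mathcal H_k]\Big).
\]

For $k=0$ we use $|D_0|\le Ch$ and get $\E\Delta_0\le Ch^2$. For $k\ge1$ we condition on $\mathcal F_{k-1}$ and apply Lemma~\ref{lem:cond} to the previous window, with base point $X^\epl((k-1)\delta)$. In the notation of that lemma, $D_k=D$ and $1+|\widetilde X_k|\le R(1+|\Omega|)$. Together with Assumption~\ref{as}(iii), this gives $\E\Delta_k\le C(h^4+\gamma^2h^2)$. By \eqref{eq:chain},
\[
\TV(Z^\epl,Z^0)^2\le C(h^2+Nh^4+N\gamma^2h^2),
\]
which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
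Sufficiency follows from Theorem~\ref{thm:main}, since $\gamma\le\sqrt\delta$ and
\[
\epl^2/\delta\le T\epl^2/\delta=(T\epl)^{2/3}(T\epl^4/\delta^3)^{1/3}.
\]

\emph{Step 1: $\Lambda_3=0$ and $\Lambda_4>0$.} Choose $e$ with $e\cdot\nabla p\not\equiv0$, and let $F=e\cdot(y+\Phi(y))$, so that $\G_0F=0$. Conjugation by $e^{\theta e\cdot\Phi}$ shows that $\Lambda(\theta)$ is the principal eigenvalue of
\[
\G_0+2\sigma\theta\nabla F\cdot\nabla+\sigma\theta^2|\nabla F|^2 .
\]
The eigenfunction normalized by $\Pi\phi_\theta=1$ is $\phi_\theta=1+\theta^2\varphi+O(|\theta|^3)$, with $\varphi=\Sol(\sigma|\nabla F|^2)$. Since $\nabla\cdot(m\nabla F)=0$, applying $\Pi$ to the eigenvalue equation gives $\Lambda(\theta)=\sigma\theta^2\Pi(|\nabla F|^2\phi_\theta)$. Hence
\[
\Lambda_3=0,\qquad\Lambda_4=\Pi(-\varphi\,\G_0\varphi)=\sigma\Pi|\nabla\varphi|^2 .
\]
Suppose that $\Lambda_4=0$. Then $|\nabla F|$ is constant, and evaluation at a maximum of $e\cdot\Phi$ shows that the constant is $|e|$. Integrating $|e+\nabla(e\cdot\Phi)|^2=|e|^2$ against Lebesgue measure gives $\nabla(e\cdot\Phi)=0$. Then $0=\G_0F=-e\cdot\nabla p$, a contradiction.

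\emph{Step 2: a test.} It suffices to consider sequences with $T\epl^4/\delta^3\to L\in(0,\infty]$. Since $T\epl\to0$, we have $\delta=o(\epl)$, and therefore $\epl+\delta=o(h^2)$. We may also assume that $h\to0$. Indeed, along a subsequence with $\delta\le C\epl^2$ we can merge consecutive windows into windows of width of order $\epl^{3/2}$. This does not increase $\TV$, and it keeps $L=\infty$.

Let $n=\lfloor N/2\rfloor$, $\zeta_j=e\cdot(Z_{2j}-Z_{2j-1})/\sqrt\delta$, and
\[
\Xi=\frac1{\sqrt n}\sum_{j=1}^n\big(\cos\zeta_j-e^{-2\Sigma_e/3}\big).
\]
Split $\Xi$ into a martingale and its compensator, conditioning the $j$-th term on the path up to time $(2j-2)\delta$. The martingale differences are bounded. We apply Lemma~\ref{lem:two} with $e$ and with $2e$, and use Assumption~\ref{as}(iii). Under both models, the conditional variances converge in $L^1$, uniformly in $j$, to $s^2=\operatorname{Var}\cos\mathcal N(0,4\Sigma_e/3)>0$. By the martingale central limit theorem, the martingale part converges in law to $\mathcal N(0,s^2)$.

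By the same lemma and Step 1, the compensator equals
\[
\sqrt n\,h^2\Big(\frac25\Lambda_4e^{-2\Sigma_e/3}+o_{\mathbb P}(1)\Big)\quad\text{for }Z^\epl,\qquad\sqrt n\,h^2\,o_{\mathbb P}(1)\quad\text{for }Z^0,
\]
and $nh^4\to L/2$. If $L<\infty$, then $\Xi$ has two different Gaussian limits, so $\liminf\TV>0$. If $L=\infty$, the event $\{\Xi>\frac15\Lambda_4e^{-2\Sigma_e/3}\sqrt n\,h^2\}$ has probability tending to one for $Z^\epl$ and to zero for $Z^0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shear}]
Let $v(s)=\cos2\pi s+\cos4\pi s$, and let $H$ be a periodic primitive of $v$. On the unit torus take $m=1$, $b=0$, $a_{11}=a_{22}=1$ and $a_{21}=-a_{12}=H(y_2)$. Then $\mathcal L^\epl=\Delta+\epl^{-1}v(x_2/\epl)\partial_1$. For $e=(1,0)$, $\Lambda(\theta)$ is the principal eigenvalue of $\partial_s^2+\theta v+\theta^2$. Hence $\Lambda_3=\int_0^1v\varphi^2$, where $\varphi=(2\pi)^{-2}\cos2\pi s+(4\pi)^{-2}\cos4\pi s$ solves $-\varphi''=v$. Expanding the product gives $\Lambda_3>0$.

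Sufficiency follows from Theorem~\ref{thm:main}. If $\delta\le C\epl$ along a sequence, we repeat Step 2 of the previous proof with $\Xi=n^{-1/2}\sum_j\sin\zeta_j$. Now $\epl+\delta=o(h)$, so the compensator is $\sqrt n\,h(-\frac12\Lambda_3e^{-2\Sigma_e/3}+o_{\mathbb P}(1))$ for $Z^\epl$, and it is zero for $Z^0$. Since $nh^2\sim T\epl^2/(2\delta^2)$ is bounded below, $\TV$ does not tend to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
We may assume that $h\to0$, since if $\delta\le C\epl^2$ we can thin the sample to a spacing of order $\epl^{3/2}$. Let $\psi=m-|\T|^{-1}\int_\T m$. As $m$ is not constant, $\Pi\psi>0$. By Lemma~\ref{lem:weak} with $f=1$, the conditional mean of $\psi(X^\epl(k\delta)/\epl)$ given the path up to time $(k-1)\delta$ is $\Pi\psi+O(h)$.

On the other hand $\psi=\Delta\varphi$ for a periodic $\varphi$, so that $\psi(y+x/h)=h^2\Delta_x[\varphi(y+x/h)]$. Since $Q_x$ is regular, the corresponding conditional mean for $X^0$ is $O(h^2)$. Taking $k=1$ proves the first claim. If $N\to\infty$, the average of these $N$ bounded variables tends in probability to $\Pi\psi$ under one model and to zero under the other, by Chebyshev's inequality for martingales and Assumption~\ref{as}(iii).
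\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Let $\mu_\epl$ be the law of $Z^\epl$. Fix any sequence $\epl\to0$ and any $\beta>0$. By tightness, there is $\rho$ such that $\mathbb P(\sup_{t\le T}|X^\epl(t)|\ge\rho)\le\beta$ along the sequence. Let $\mu'_\epl$ be the law of the averages when $b_\epl$ is set to zero outside $B(0,\rho)$, and let $K=\overline{B(0,\rho)}^N$. Then $\norm{\mu_\epl-\mathbf 1_K\mu'_\epl}\le2\beta$.

By Lemma~\ref{lem:airy} and the Markov property,
\[
|\widehat{\mu'_\epl}(\eta_1,\dots,\eta_N)|\le C\exp\Big(-c\sum_k|\eta_k|^{2/3}\Big),
\]
with constants independent of $\epl$. The densities of $\mu_\epl'$ are therefore uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly on $K$, so $\mathbf 1_K\mu_\epl'$ converges in norm to a measure $\mu'$. Thus $\limsup\norm{\mu_\epl-\mu'}\le2\beta$. Since $\mu_\epl\to\mu_0$ weakly, lower semicontinuity gives $\norm{\mu_0-\mu'}\le2\beta$. Hence $\limsup\norm{\mu_\epl-\mu_0}\le4\beta$ along the subsequence. As the sequence and $\beta$ were arbitrary, the claim follows.
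\end{proof}

\section{Conclusion}\label{sec:concl}

Window averages of a multiscale diffusion can be treated, for every statistical purpose, as window averages of the effective diffusion, provided that the window is wide enough. For Langevin dynamics and $T\ll1/\epl$, the exact condition is $\delta\gg\epl^{4/3}T^{1/3}$. Below this width the data reveal a fourth cumulant which no non-constant potential can avoid. Subsampling gives no such guarantee at any rate.

The following questions are not settled here:
\begin{enumerate}
\item The value of the limit of the total variation distance when $T\epl^4/\delta^3$ tends to a positive constant.
\item Whether the term $T\epl^2/\delta$ in \eqref{eq:main} is necessary for reversible cells without reflection symmetry, which matters only for horizons of order at least $1/\epl$.
\item The exact threshold in random media, where Theorem~\ref{thm:univ} gives equivalence without a rate.
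\end{enumerate}

\end{document}
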